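# Contrastive dimension: how small can one group be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrastive dimension counts the directions of a foreground population that lie outside the signal space of a background population. Estimating both signal spaces in $p$ dimensions takes order $p$ samples from each group. We show that one group can be much smaller, and determine how small. We work in the Gaussian factor model with isotropic noise and signal eigenvalues in a fixed interval. Let the larger group have at least $Cp$ samples and the smaller group have $n$. Suppose the null hypothesis allows a fixed number $r$ of directions private to the smaller group, and the shared dimension is comparable to the larger intrinsic dimension $d\le p/4$. Then the smallest detectable squared sine of a principal angle has order

$$\min\Big\{1,\ \frac{\sqrt{dp}}{n}+\frac{\sqrt p}{n}\Big(\frac pn\Big)^{r}\Big\},$$

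and a polynomial-time test attains it. For bounded $d$ and a small fixed angle, the smaller group therefore needs order $p^{1-1/(2r+2)}$ samples. No test works if both groups have fewer than $cp$ samples. When the larger group has fixed intrinsic dimension and that of the smaller group is unknown, we also determine what $p^\alpha$ samples can certify, for all $\alpha\in(0,1)$ outside a discrete set.

## 1 Introduction

Case-control studies often measure thousands of features and ask which patterns of variation occur only in the cases. Contrastive dimension reduction (CDR) methods extract such patterns by comparing a foreground group with a background group (Abid et al., 2018; Severson et al., 2019; see Hawke et al., 2025, for a review).

Hawke, Ma and Li (2024) posed two questions that precede any use of CDR: is there foreground-specific variation, and in how many dimensions? They defined the contrastive dimension $d_{xy}$ and proposed a bootstrap test of $d_{xy}=0$. They also gave an estimator, CDE, based on the principal angles between two sample eigenspaces. Its error bound is informative when both sample sizes exceed the number of features $p$. They found the test conservative and asked for a more powerful one.

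Study designs are often lopsided. A rare disease may supply few cases against a large reference cohort, and a perturbation screen may have few controls. With bounded signal strength, the sample eigenspace of a group of size $o(p)$ is asymptotically orthogonal to its target. It is natural to conclude that both questions are then unanswerable.

We show that they are answerable, and find the best possible rate. The large group supplies directions along which to probe the covariance of the small group. Roughly, $p^{1-1/k}$ samples reveal $k$ moments of that covariance along these directions, and nothing more. The number of moments needed depends on the contrastive dimension itself. For example, take a large background, known bounded intrinsic dimensions and a small fixed angle. Detecting a first contrastive direction takes order $p^{1/2}$ cases, a second takes $p^{3/4}$, and a third takes $p^{5/6}$.

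Section 2 reviews earlier work and states the model. Section 3 presents the estimator and the test. Section 4 gives the minimax rate and treats unknown intrinsic dimensions. Section 5 contains examples, and Section 6 lists limitations. All proofs are in Appendix A.

## 2 Background

**Shared subspaces.** Yoon et al. (2026) study the shared rank when both sample sizes are proportional to $p$ and all spikes exceed the spectral threshold of Baik et al. (2005) and Paul (2007). They also require the shared space to be spanned by eigenvectors of both covariances. Song et al. (2026) find the minimax rate for estimating a shared subspace of known rank when each signal space is separately estimable. They use a debiased Gram matrix, and their second-order term has the form of our term $\sqrt{dp}/n$. Neither paper covers a group whose own signal space cannot be estimated.

**Tests for eigenspaces.** Silin and Fan (2020) test equality of eigenspaces by resampling. Bao et al. (2022) and Hu et al. (2024) test hypotheses on spiked eigenspaces when the sample size is comparable to $p$.

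**Estimation from sublinear samples.** Kong and Valiant (2017, 2018) estimate spectral moments without bias from $o(p)$ samples. In the second paper they combine this with polynomial approximation to estimate unexplained variance in regression, and prove lower bounds. The idea of multiplying independent covariance estimates, and the scale $\sqrt{p^{k-1}/n^k}$ for the $k$th moment, come from their work. We need two further ingredients. One is a lower bound that is sharp jointly in the separation, $n$ and $p$. The other is a localization step that keeps the shared dimension out of the high-order term.

We use the linear model of Hawke et al. (2024) with Gaussian noise. The observations are independent, with

$$x_i\sim\mathcal N(0,A_x+\sigma_x^2I_p),\ \ i\le n_x,\qquad y_j\sim\mathcal N(0,A_y+\sigma_y^2I_p),\ \ j\le n_y. \tag{1}$$

The matrices $A_x,A_y$ are positive semidefinite, with ranges $V_x,V_y$ of dimensions $d_x,d_y\in[1,p/4]$. Their nonzero eigenvalues lie in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$ are fixed and known. The noise levels $\sigma_x,\sigma_y\in(0,1]$ are unknown. Shared directions need not be eigenvectors.

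Let $\theta_1\le\theta_2\le\cdots$ be the principal angles between $V_x$ and $V_y$. The contrastive dimension is

$$d_{xy}=\dim \mathrm{Proj}_{V_y^\perp}V_x=d_x-\dim(V_x\cap V_y).$$

**Definition 1.** Given $d_x,d_y$ and an integer $q\ge0$ with $s:=d_x-q\in[1,d_y]$, consider

$$H_0:\ d_{xy}\le q\qquad\text{versus}\qquad H_1(\epsilon):\ \sin^2\theta_s\ge\epsilon ,$$

where $\epsilon\in(0,1]$. The minimax risk $\mathcal R(\epsilon)$ is the infimum over tests of the worst type I error plus the worst type II error in model (1).

The null hypothesis says that $\theta_s=0$. The case $q=0$ is the test of Hawke et al. (2024).

Write $n=\min(n_x,n_y)$ and $m=\max(n_x,n_y)$. Let $A,V$ be the signal matrix and signal space of the *small* group, and $B,U$ those of the *large* group, breaking ties arbitrarily. Put $D=\dim U$. Under $H_0$, the codimension of $U\cap V$ in $V$ is at most

$$r=\dim V-s=\begin{cases}q&\text{if the foreground is small,}\\ q+d_y-d_x&\text{if the background is small.}\end{cases}$$

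Our rates are expressed through

$$\rho(b)=\frac{\sqrt{bp}}{n}+\frac{\sqrt p}{n}\Big(\frac pn\Big)^r .$$

**Remark 1.** Suppose the noise levels are one and $\max(d_x,d_y)\le n=o(p)$. Let $\hat U,\hat V$ be the sample eigenbases and $\hat\Sigma$ the small group's sample covariance. Its $n$ nonzero eigenvalues have order $p/n$, while $\|\hat U^\top\hat\Sigma\hat U\|=O_P(1)$. Hence $\|\hat U^\top\hat V\|^2=O_P(n/p)$. With a fixed tolerance, CDE then returns $d_x$ with probability tending to one, whatever the truth is.

## 3 Methods

We certify that a vector lies in $V$ without estimating $V$. Every vector of the form $\sum_{j\ge1}A^ju_j$ lies in $V$. The next lemma shows that shared directions have short representations of this form.

**Lemma 1.** Suppose $W=U\cap V$ has codimension at most $r$ in $V$. Then there are linear maps $L_j:W\to W$, with norms bounded in terms of $r,\lambda,\Lambda$, such that $w=\sum_{j=1}^{r+1}A^jL_jw$ for all $w\in W$.

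### 3.1 Cross-fitted Gram matrices

Split each group into a bounded number of equal folds, discarding any remainder. Below, each occurrence of $\hat A$ or $\hat B$ is the sample covariance of a *previously unused* fold of the corresponding group, minus $\hat\sigma^2I$ for that group.

> **Algorithm 1: $\mathrm{Gram}(Z,\ell)$**
>
> **Input:** a matrix $Z$ with $p$ rows, and a depth $\ell\ge1$.
>
> 1. Set $\hat J_0=\hat BZ$ and $\hat J_j=\hat A\hat J_{j-1}$ for $j=1,\dots,\ell$. Let $\hat J=[\hat J_0,\dots,\hat J_\ell]$.
> 2. Repeat step 1 to obtain $\hat J'$.
> 3. Return $\frac12(\hat J^\top\hat J'+\hat J'^\top\hat J)$, with blocks indexed by $0,\dots,\ell$.

### 3.2 Estimator and hypothesis test

Running Algorithm 1 to depth $r+1$ on all of $U$ would multiply the second term of $\rho$ by $\sqrt D$. We avoid this by first locating the few directions of $U$ that $A$ moves out of $U$. Only a bounded number of directions are then probed deeply. Write $G[z]=z^\top Gz$.

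> **Algorithm 2: Krylov contrastive dimension estimator**
>
> **Input:** both samples; $D$; an integer $d$ with $\max(d_x,d_y)\le d\le p/4$; an integer $r\ge0$; constants $C_1,C_2$. Put $\rho=\rho(d)$ and use $2r+7$ folds per group.
>
> 1. On a pilot fold of each group, let $\hat\sigma^2$ be the mean of the $p-d$ smallest sample eigenvalues. Let $Z_0$ hold the top $D$ sample eigenvectors of the large group's pilot fold.
> 2. Set $Z=Z_0[\mathrm{Gram}(Z_0,1)]_{00}^{-1/2}$. Return $0$ if this is undefined.
> 3. Set $\hat G_1=\mathrm{Gram}(Z,1)$. Let $a$ be the symmetric part of $[\hat G_1]_{01}$.
> 4. Let $T$ hold the top $\min(r,D)$ eigenvectors of $[-a,I]\,\hat G_1[-a,I]^\top$.
> 5. Let $K$ be an orthonormal basis for the column space of $[T,aT,\dots,a^{r+2}T]$. Set $\hat G_2=\mathrm{Gram}(ZK,r+1)$.
> 6. Return the number $\hat s$ of negative eigenvalues of the following quadratic form in $v,h\in\mathbb R^D$ and $\gamma=(\gamma_0,\dots,\gamma_{r+1})$:
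> $$\mathcal Q(v,h,\gamma)=\hat G_1[(v-K\gamma_0,\,h)]+\hat G_2[\gamma]+C_1\rho(|h|^2+|\gamma|^2)-C_2\rho|v|^2.$$

When $r=0$, the objects $T,K,\hat G_2,\gamma$ are empty. We estimate $\hat d_{xy}=d_x-\hat s$ and reject $H_0$ when $\hat d_{xy}>q$. The procedure uses a bounded number of matrix products and eigendecompositions.

## 4 Finite sample guarantee and minimax rate

We begin with the estimator.

**Theorem 1.** Fix $r\ge0$ and $\delta\in(0,1)$. There are positive constants $c,C,C_1,C_2$, depending only on $r,\delta,\lambda,\Lambda$, with the following property. In model (1), if $m\ge Cp$ and $\rho(d)\le c$, then with probability at least $1-\delta$:

1. $\hat s\le\#\{i:\sin^2\theta_i\le C\rho(d)\}$;
2. if $U\cap V$ has codimension at most $r$ in $V$, then $\hat s\ge\dim(U\cap V)$.

In particular, under the condition in part 2, $\hat d_{xy}=d_{xy}$ whenever every nonzero principal angle has $\sin^2\theta_i>C\rho(d)$.

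Our main result shows that no procedure has a better rate.

**Theorem 2.** In Definition 1, let $d=\max(d_x,d_y)$ and $r=\dim V-s$, and fix $\delta\in(0,1/2)$. There are $c,C>0$, depending only on $r,\delta,\lambda,\Lambda$, such that for all $p\ge C$:

- **(a)** If $m\ge Cp$ and $\epsilon\ge C\rho(d)$, then $\mathcal R(\epsilon)\le\delta$. The test of Section 3.2 achieves this.
- **(b)** For every $m$, if $\epsilon\le c\min\{1,\rho(s)\}$, then $\mathcal R(\epsilon)\ge1-\delta$. This holds even if $B$ and the noise levels are known.
- **(c)** If $m\le cp$, then $\mathcal R(1)\ge1-\delta$.

The bounds in (a) and (b) match up to constants whenever $d/s$ is bounded. This covers all fixed intrinsic dimensions, and also shared dimensions growing as fast as a constant fraction of $p$. In that case, for $m\ge Cp$ and $\epsilon\le c$, the necessary and sufficient size of the small group is

$$n\ \asymp\ \frac{\sqrt{dp}}{\epsilon}+\frac{p^{\,1-1/(2r+2)}}{\epsilon^{1/(r+1)}}. \tag{2}$$

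Definition 1 treats the intrinsic dimensions as known. The dimension of a group of size $o(p)$ cannot be estimated, because an extra spike in a random direction orthogonal to $U+V$ is undetectable (Lemma 3). The next two theorems treat this dimension as unknown.

**Few cases, with $d_x$ unknown.** Fix $d_y$. Enlarge model (1) by allowing every $A_x\succeq0$ with $\|A_x\|\le\Lambda$, of any rank. Call a statistic $\underline d$ *valid* if $P(\underline d\le d_{xy})\to1$ uniformly over this model as $p\to\infty$.

We characterize the best valid bound near each configuration. Fix a matrix $A_*\succeq0$ on $\mathbb R^{d_y}\oplus\mathbb R^N$ with $\|A_*\|<\Lambda$, and put

$$\mathcal K_j=\sum_{i=0}^jA_*^i\,\mathbb R^{d_y},\qquad \kappa_j=\dim\mathcal K_j-d_y .$$

In terms of the blocks of $A_*$, $\kappa_j$ is the rank of the controllability matrix $[A_{21},A_{22}A_{21},\dots,A_{22}^{j-1}A_{21}]$ of Kalman (1963). Let $\mathcal N_\eta$ be the set of models with $\|A_x-\Gamma A_*\Gamma^\top\|\le\eta$ for some linear isometry $\Gamma$ that maps $\mathbb R^{d_y}$ onto $V_y$.

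**Theorem 3.** Let $n_x=\lfloor p^\alpha\rfloor$, where $\alpha\in(0,1)$ and $2j<1/(1-\alpha)<2j+2$ for an integer $j\ge0$. Let $n_y\ge Cp$, with $C=C(j,\lambda,\Lambda)$.

- **(a)** There is a valid polynomial-time statistic $\underline d$ such that, for every $A_*$ and all sufficiently small $\eta>0$, $\inf_{\mathcal N_\eta}P(\underline d\ge\kappa_j)\to1$.
- **(b)** For every valid $\underline d$, every $A_*$ and every $\eta>0$, $\inf_{\mathcal N_\eta}P(\underline d>\kappa_j)\to0$.

**Few controls, with $d_y$ unknown.** Return to model (1), and fix $d_x$ and $q<d_x$. Let both hypotheses range over all $d_y\in[s,\bar d]$. There is then a sharp critical angle. Write $\mathrm{Ch}_k$ for the Chebyshev polynomial of the first kind of degree $k$.

**Theorem 4.** Let $n_y=\lfloor p^\alpha\rfloor$, where $k<1/(1-\alpha)<k+1$ for an integer $k\ge1$. Suppose $s+k\le\bar d=o(p)$ and $n_x\ge Cp$, with $C=C(k,\lambda,\Lambda)$. Put

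$$\epsilon_k=\frac{2}{1+\mathrm{Ch}_k\big(\frac{\Lambda+\lambda}{\Lambda-\lambda}\big)} .$$

For fixed $\epsilon$, the minimax risk tends to $0$ if $\epsilon>\epsilon_k$, and to $1$ if $\epsilon<\epsilon_k$.

## 5 Examples

Table 1 evaluates (2) for known bounded dimensions and a small fixed angle. The other group has at least $Cp$ samples.

**Table 1: Necessary and sufficient size of the small group**

| Small group | Null hypothesis | $r$ | Order of $n$ |
|---|---|---|---|
| Foreground | $d_{xy}=0$ | 0 | $p^{1/2}$ |
| Foreground | $d_{xy}\le1$ | 1 | $p^{3/4}$ |
| Foreground | $d_{xy}\le2$ | 2 | $p^{5/6}$ |
| Background, $d_y=d_x$ | $d_{xy}=0$ | 0 | $p^{1/2}$ |
| Background, $d_y=d_x+2$ | $d_{xy}=0$ | 2 | $p^{5/6}$ |

The next two examples apply Theorem 3 to fixed configurations. Let $P$ be the projector onto $V_y$.

**No right angles.** Write $A_x=SS^\top$, with $S$ of full column rank. If $V_x\cap V_y^\perp=\{0\}$, then $S^\top P$ is onto. Hence $\kappa_1=\mathrm{rank}((I-P)SS^\top P)=d_{xy}$. The full contrastive dimension can be certified from $p^\alpha$ cases for any $\alpha>1/2$.

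**Contrastive latent variable model.** In the model of Severson et al. (2019), $A_y=SS^\top$ and $A_x=SS^\top+WW^\top$. If $PW$ has full column rank, then again $\kappa_1=d_{xy}$. If $PW=0$, then every $\kappa_j$ is zero. With few cases, a new factor is thus easier to certify when it overlaps the background than when it is orthogonal to it.

## 6 Conclusion and Future Work

One group must be large enough for PCA, but the other need not be. Its required size is governed by the number of its private directions. Several questions remain open.

**Growing private dimension.** Our constants depend on $r$. The bounds in Theorem 2 can also differ by a factor of up to $\sqrt{d/s}$ when the large group has many more directions than are shared.

**Signal and noise.** We assume isotropic Gaussian noise and signal eigenvalues in a fixed interval. Diverging or vanishing eigenvalues are not covered.

**Calibration.** The constants in Algorithm 2 are not optimized, and we report no numerical experiments. We also do not locate the transition within $cp<m<Cp$.

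## References

- Abid, A., Zhang, M. J., Bagaria, V. K., and Zou, J. (2018). Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications*, 9:2134.
- Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33.
- Bao, Z., Ding, X., Wang, J., and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. *Annals of Statistics*, 50.
- Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10.
- Golub, G. H. and Meurant, G. (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.
- Hawke, S., Ma, Y., and Li, D. (2024). Contrastive dimension reduction: when and how? *NeurIPS*.
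- Hawke, S., Zhang, E., Chen, J., and Li, D. (2025). Contrastive dimension reduction: a systematic review. arXiv:2510.11847.
- Hu, Y., Yang, Q., and Han, X. (2024). Generalized linear spectral statistics of high-dimensional sample covariance matrices and its applications. arXiv:2406.05811.
- Kalman, R. E. (1963). Mathematical description of linear dynamical systems. *SIAM Journal on Control*, 1.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.
- Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17.
- Severson, K. A., Ghosh, S., and Ng, K. (2019). Unsupervised learning with contrastive latent variable models. *AAAI*.
- Silin, I. and Fan, J. (2020). Hypothesis testing for eigenspaces of covariance matrix. arXiv:2002.09810.
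- Song, X., Yang, Y., and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yoon, C., Kim, M., Jung, S., and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.

## A Proofs

Constants $c,C$, and those implicit in $\lesssim$, depend only on the quantities declared fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Besides Gaussian concentration for Lipschitz functions, we use three standard facts.

- **(F1)** The sample covariance of $N$ centered Gaussian vectors in $\mathbb R^b$ satisfies $\|\hat\Sigma-\Sigma\|\lesssim\|\Sigma\|(\sqrt{b/N}+b/N)$, both in expectation and with probability at least $1-2e^{-b}$ (Vershynin, 2018, §4.7).
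- **(F2)** For $b\le N$, the singular values of an $N\times b$ standard Gaussian matrix lie within $C(\sqrt b+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** If $Q_0$ has density $e^{-\varphi}$ on an open convex set and $\nabla^2\varphi\succeq c_0I$, then $\mathrm{KL}(Q_1\|Q_0)\le(2c_0)^{-1}\mathbb E_{Q_1}|\nabla\log(dQ_1/dQ_0)|^2$ for smooth positive density ratios. This is the Bakry–Émery log-Sobolev inequality; see Bobkov and Ledoux (2000).

### A.1 Proof of Lemma 1

Let $W'=V\ominus W$, with projector $P'$. Write $w=Ay$ with $y=y_1+y_2\in W\oplus W'$ and $|y|\le|w|/\lambda$. Let $A'$ be the compression of $A$ to $W'$. Since $P'Ay=0$, we have $y_2=-A'^{-1}P'Ay_1$.

The matrix $A'$ has size at most $r$ and spectrum in $[\lambda,\Lambda]$. By Cayley–Hamilton, $A'^{-1}$ is a polynomial in $A'$ of degree less than $r$ with bounded coefficients. So $y$ is a bounded combination of the vectors $(P'A)^jy_1$, $0\le j\le r$.

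Since $P'A=A-P_WA$, induction gives $(P'A)^jy_1=\sum_{i\le j}A^iw_i$, where the $w_i\in W$ are bounded linear functions of $y_1$. Multiplying by $A$ finishes the proof. ∎

### A.2 Proof of Theorem 1

We first bound the error of Algorithm 1. Put $\beta=\max(1,p/n)$.

**Lemma 2.** Fix $\ell$ and $\delta$, and let $m\ge p$. Let $Z$ be deterministic with bounded norm and $b\le\min(n,p)$ columns. Let the two values $\hat\sigma^2$ be deterministic and bounded. Put $\hat G=\mathrm{Gram}(Z,\ell)$, $J=\mathbb E\hat J$ and $\omega=\beta^{\ell-1}\sqrt{bp}/n$. With probability at least $1-\delta$,

$$\big|\hat G[z]-|Jz|^2\big|\lesssim\sqrt\omega\,|z||Jz|+\omega|z|^2\quad\text{for all }z, \tag{3}$$

$$\|[\hat G-J^\top J]_{0j}\|\lesssim\sqrt{b\beta^{\ell-1}/n}\quad\text{for }0\le j\le\ell. \tag{4}$$

Of the population covariances, this requires only bounded operator norms.

*Proof.* Let $E$ be the covariance error of a fold of the small group. For deterministic $L,R$ with $O(b)$ columns,

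$$\mathbb E\|L^\top ER\|\lesssim\sqrt{b/n}\,\|L\|\|R\|,\qquad \mathbb E\|ER\|\lesssim\sqrt{p/n}\,\|R\|.$$

The first bound is (F1) on the span of the columns. The second is (F1) if $n\ge p$. If $n<p$, it follows from $\|\hat\Sigma R\|^2\le\|\hat\Sigma\|\,\|R^\top\hat\Sigma R\|$, (F1) and Cauchy–Schwarz. The same bounds hold for the large group with $m$ in place of $n$.

Let $N=\hat J-J$ and $N'=\hat J'-J$. Then $\mathbb E\|N_0\|\lesssim\sqrt{p/m}\le\min(1,\sqrt{p/n})$. For $j\ge1$,

$$N_j=(\mathbb E\hat A)N_{j-1}+E_j\hat J_{j-1},$$

where $E_j$ is independent of $\hat J_{j-1}$. Induction gives $\mathbb E\|\hat J_j\|\lesssim\beta^{j/2}$, and then

$$\mathbb E\|N\|\lesssim\sqrt{p\beta^{\ell-1}/n},\qquad \mathbb E\|L^\top N\|\lesssim\sqrt{b\beta^{\ell-1}/n}\,\|L\|. \tag{5}$$

Taking $L=N'$, conditionally, gives $\mathbb E\|N'^\top N\|\lesssim\omega$. Taking $L$ to be an orthonormal basis of the range of $J$ gives $\mathbb E\|L^\top N\|\lesssim\sqrt\omega$. Now (3) follows from Markov's inequality and

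$$\hat G[z]=|Jz|^2+\langle Jz,(N+N')z\rangle+\langle Nz,N'z\rangle .$$

For (4), apply (5) to $\hat J_0^\top\hat J_j'-J_0^\top J_j=\hat J_0^\top N_j'+N_0^\top J_j$. ∎

We now prove the theorem. Put $\rho=\rho(d)$, and write $M\approx M'$ when $\|M-M'\|\lesssim\sqrt\rho$. Note that $d/n\le\rho\le c$.

**Step 1: the good event.** For either group, let $P_1$ project onto a $d$-dimensional space containing its signal space. On the pilot fold, the sum of the top $d$ sample eigenvalues and $\mathrm{tr}(P_1\hat\Sigma)$ both lie within $d\|\hat\Sigma-\Sigma\|$ of $\mathrm{tr}(P_1\Sigma)$. Also $\mathrm{tr}((I-P_1)\hat\Sigma)$ is a scaled chi-square variable. Hence

$$\mathbb E|\hat\sigma^2-\sigma^2|\lesssim\frac dp\Big(\sqrt{\frac pn}+\frac pn\Big)+\frac1{\sqrt{np}}\lesssim\sqrt{\frac dn}\le\sqrt\rho .$$

Since $m\ge Cp$, the large group's pilot covariance is within $\lambda/4$ of its mean with high probability. Every unit $z$ in the span of $Z_0$ then satisfies $z^\top Bz\ge\lambda/2$. So $BZ_0$ spans $U$ and has smallest singular value at least $\lambda/2$.

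Apply Lemma 2 to each of the three calls, conditionally on earlier folds. In each call $\omega\lesssim\rho$. With $\rho$ in place of $\omega$, inequality (3) survives a perturbation of $J$ of size $O(\sqrt\rho)$. We may therefore replace $\mathbb E\hat A,\mathbb E\hat B$ by $A,B$.

The first call gives $(BZ)^\top BZ\approx I$. Thus $BZ\approx F$, where $F$ is an orthonormal basis of $U$. Put

$$\mathsf J_1=[F,AF],\qquad \mathsf J_2=[FK,AFK,\dots,A^{r+1}FK].$$

With probability at least $1-\delta$, we obtain $a\approx F^\top AF$ and

$$\tfrac12|\mathsf J_iz|^2-C_0\rho|z|^2\ \le\ \hat G_i[z]\ \le\ \tfrac32|\mathsf J_iz|^2+C_0\rho|z|^2\qquad(i=1,2) \tag{6}$$

for all $z$. The rest of the proof is deterministic. Set $C_1=3C_0$.

**Step 2: part 1.** Let $\Pi$ project onto $V^\perp$. The sum $\mathsf J_1(v-K\gamma_0,h)+\mathsf J_2\gamma$ differs from $Fv$ by a vector in $V$. So (6) gives

$$\mathcal Q(v,h,\gamma)\ge\tfrac14|\Pi Fv|^2-(C_1+C_2)\rho|v|^2 .$$

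On a subspace where $\mathcal Q$ is negative definite, the map $(v,h,\gamma)\mapsto v$ is therefore injective. Its image satisfies $|\Pi Fv|^2\le4(C_1+C_2)\rho|v|^2$. The eigenvalues of $F^\top\Pi F$ are the numbers $\sin^2\theta_i$, possibly together with ones. Take $c$ so small that $4(C_1+C_2)\rho<1$. Part 1 follows from the Courant–Fischer theorem.

**Step 3: localization.** Assume the condition in part 2. Let

$$R=AF-Fa\approx(I-FF^\top)AF .$$

The matrix on the right has rank at most $\dim V-\dim(U\cap V)\le r$. The matrix in line 4 of Algorithm 2 lies between $\frac12R^\top R-C\rho I$ and $\frac32R^\top R+C\rho I$, by (6). Its eigenvalues after the first $r$ are thus $O(\rho)$, and $R(I-TT^\top)\approx0$. This gives $AF\approx Fa+RTT^\top$. By induction,

$$A^jF\approx Fa^j+\sum_{i<j}A^iRTT^\top a^{j-1-i},\qquad j\le r+1. \tag{7}$$

**Step 4: part 2.** Let $w=Fv\in U\cap V$ with $|v|=1$. All coefficient vectors below are bounded linear functions of $v$. By Lemma 1 and (7), $w=Ay$ with

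$$y\approx Fh'+\sum_{i<r}A^iRTf_i .$$

Put $h=-(I-TT^\top)h'$. Since $RT=AFT-FaT$, we obtain

$$w+AFh\approx z:=\sum_{j=1}^{r+1}A^jFg_j,$$

where each $g_j$ lies in the column space of $[T,aT]$.

Because $T^\top h=0$, we have $AFh\approx Fah\in U$. Hence $z\approx FF^\top z$. The transpose of (7) shows that each $F^\top A^jFg_j$ is within $O(\sqrt\rho)$ of the column space of $K$. Therefore $z\approx FK\gamma_0$, where $\gamma_0=K^\top F^\top z$.

Set $\gamma_j=-K^\top g_j$ for $j\ge1$. Then

$$\mathsf J_2\gamma=FK\gamma_0-z\approx0,\qquad \mathsf J_1(v-K\gamma_0,h)=w+AFh-FK\gamma_0\approx0 .$$

By (6), $\mathcal Q(v,h,\gamma)\le(C-C_2)\rho$, with $C$ independent of $C_2$. Choose $C_2>C$. Since $(h,\gamma)$ is linear in $v$, the form $\mathcal Q$ is negative definite on a subspace of dimension $\dim(U\cap V)$. ∎

### A.3 Matching moments make two models indistinguishable

This section proves the main lower-bound tool. The two models to be compared are both far from pure noise, so a second-moment comparison with noise does not apply. Instead we choose priors under which both marginal densities are explicit and strongly log-concave, and then use (F3).

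Fix integers $D,N,k\ge1$ and a number $0<\eta\le1/(2+2\Lambda)$. A *template* is a matrix $A\succeq0$ on $\mathbb R^D\oplus\mathbb R^N$ with $\|A\|\le\Lambda$. Put $M=A(I+A)^{-1}$, so that $\|M\|\le\mu:=\Lambda/(1+\Lambda)$.

Let $p'=p-D$. For $G\in\mathbb R^{p'\times N}$, put $\Gamma=\mathrm{diag}(I_D,G)$. Call $G$ *good* if $\|G^\top G-I\|\le\eta$. For good $G$, the matrix

$$A^G=(I_p-\Gamma M\Gamma^\top)^{-1}-I_p$$

is an *$\eta$-copy* of $A$. It is positive semidefinite, and its range is exactly $\Gamma\,\mathrm{range}(A)$. Replacing $G$ by its polar factor shows that $A^G$ is within $O(\eta)$ of an isometric embedding of $A$ that fixes $\mathbb R^D$.

Put $t_0=(1+1/\mu)/2>1$. For complex $|t|<1/\mu$, define

$$\mathsf F_A(t)=M_{11}+tM_{12}(I-tM_{22})^{-1}M_{21}.$$

**Proposition 1.** Suppose two templates satisfy $[A_0^j]_{11}=[A_1^j]_{11}$ for $1\le j\le k$. Let $\Delta=\sup_{|t|\le t_0}\|\mathsf F_{A_1}(t)-\mathsf F_{A_0}(t)\|$, which is at most a constant. For $p\ge C$ and every $n$, there are priors on the $\eta$-copies of $A_0$ and of $A_1$ such that the resulting mixtures of $\mathcal N(0,I+A^G)^{\otimes n}$ are within total variation distance

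$$C\Big(\Delta\sqrt{n^{k+1}/p^k}+\sqrt{n/p}\Big).$$

*Proof.* We choose a small constant $\zeta>0$ with $1+\zeta\le(1+t_0)/2$. We may assume that $n/p$ is small in terms of $\zeta$ and $\eta$, since otherwise the bound is trivial.

Split the data matrix $X\in\mathbb R^{p\times n}$ into its first $D$ rows $\Xi$ and its remaining rows $Y$. Put $H=Y^\top Y/p'$, and define the convex set

$$\mathcal C=\{X:\ \|\Xi\|_F<\zeta\sqrt{p'},\ \ \|H\|<1+\zeta\}.$$

For each template, let $\mathbb Q$ be the law of $(X,G)$ with density proportional to

$$\exp\Big\{-\tfrac12\mathrm{tr}\,X^\top(I-\Gamma M\Gamma^\top)X-\tfrac{p'}2\|G\|_F^2\Big\}\mathbf 1_{\mathcal C}(X).$$

**Step 1: the marginal of $X$.** By rotating a square root of $M$ on the right, write $M=\sum_{i=1}^{D+N}(h_i,w_i)(h_i,w_i)^\top$ with mutually orthogonal $w_i\in\mathbb R^N$. Put $a_i=|w_i|^2\le\mu$. Then

$$\mathsf F_A(t)=\sum_i\frac{h_ih_i^\top}{1-a_it},\qquad \mathrm{tr}\,X^\top\Gamma M\Gamma^\top X=\sum_i|\Xi^\top h_i+Y^\top Gw_i|^2 .$$

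Under the Gaussian weight on $G$, the vectors $Y^\top Gw_i$ are independent $\mathcal N(0,a_iH)$. On $\mathcal C$, the matrices $(I-a_iH)^{-1}$ are positive and bounded by a constant independent of $\zeta$. Integrating out $G$ shows that the marginal $Q$ of $X$ has density proportional to $\exp(-\frac12\|X\|_F^2+\Phi+\Psi)$ on $\mathcal C$, where

$$\Phi=\tfrac12\sum_ih_i^\top\Xi(I-a_iH)^{-1}\Xi^\top h_i,\qquad \Psi=-\tfrac12\sum_i\log\det(I-a_iH).$$

**Step 2: $Q$ is close to a mixture of copies.** Use an orthonormal basis of $\mathbb R^N$ containing the vectors $w_i/|w_i|$ with $w_i\ne0$. Given $X$, the columns of $G$ in this basis are independent Gaussians. The column for $w_i$ has precision $p'I-a_iYY^\top$ and mean

$$\sqrt{a_i}\,(p'I-a_iYY^\top)^{-1}Y\Xi^\top h_i ,$$

which has norm at most $C\zeta$. Its covariance is $I/p'$ plus a positive semidefinite matrix of rank at most $n$ and norm at most $C/p$. Any remaining columns are $\mathcal N(0,I/p')$.

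By (F2), the largest deviation of a singular value of $G$ from one has conditional mean at most $C(\zeta+\sqrt{n/p})\le\eta/6$. This deviation is a 1-Lipschitz function of $G$. Gaussian concentration shows that $G$ is good with probability at least $1-2e^{-cp}$.

Given a good $G$, the law of $X$ is $\mathcal N(0,I+A^G)^{\otimes n}$ conditioned on $\mathcal C$. Without that conditioning, $X$ is a standard Gaussian matrix plus a term whose Frobenius norm is $O(\sqrt n)$ in every $L^j$. So (F2) gives, for each fixed $j$,

$$\mathbb E\|\Xi\|_F^j\lesssim n^{j/2},\qquad \mathbb E\|H-I\|^j\lesssim(n/p)^{j/2}. \tag{8}$$

In particular, $\mathcal C^c$ has probability $O(n/p)$. Take as prior the law of $A^G$ under $\mathbb Q$, given that $G$ is good. Its mixture is within $O(n/p)$ of $Q$ in total variation.

The bounds (8) also hold under $Q$. Conditioning on $\mathcal C$ costs at most a factor of two, and bad $G$ contribute at most $Cp^{j/2}e^{-cp}$.

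**Step 3: matching moments.** Let $\Sigma=I+A$, let $P_2$ project onto $\mathbb R^N$, and put $z=1/t-1$. The matrix $I-\mathsf F_A(t)$ is a Schur complement of $\Sigma^{-1}+zP_2$. Hence, near $t=1$,

$$(I-\mathsf F_A(t))^{-1}=[(\Sigma^{-1}+zP_2)^{-1}]_{11}=\sum_{j\ge0}(-z)^j[\Sigma(P_2\Sigma)^j]_{11}. \tag{9}$$

Write $P_2$ as the identity minus the projector onto $\mathbb R^D$. This shows that the $j$th coefficient is determined by the blocks $[A^i]_{11}$ with $i\le j+1$. So $\mathsf F_{A_1}-\mathsf F_{A_0}$ vanishes to order $k$ at $t=1$. Cauchy's estimates on $|t|=t_0$ give

$$\mathsf F_{A_1}(t)-\mathsf F_{A_0}(t)=(t-1)^k\sum_{j\ge0}\Delta_jt^j,\qquad\|\Delta_j\|\lesssim\Delta\,t_0^{-j}. \tag{10}$$

**Step 4: strong log-concavity.** By (9), $\mathsf F_A(1)=I-\Sigma_{11}^{-1}\preceq\mu I$. So $\mathsf F_A(t)\preceq(\mu+C\zeta)I$ on $[0,1+\zeta]$. Diagonalizing $H$ shows that the Hessian of $\Phi$ in $\Xi$ obeys the same bound.

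Along a direction $\dot Y$ of unit Frobenius norm, $\|\dot H\|_F\le C/\sqrt p$, and $\ddot H=2\dot Y^\top\dot Y/p'$ has nuclear norm $2/p'$. Differentiating the bounded resolvents gives the following on $\mathcal C$:

- the mixed Hessian block of $\Phi$ has norm at most $C\|\Xi\|_F/\sqrt p\le C\zeta$;
- the $YY$ block of $\Phi$ has norm at most $C\|\Xi\|_F^2/p\le C\zeta^2$;
- the Hessian of $\Psi$ has norm at most $C/p$.

These constants do not depend on $\zeta$. For small $\zeta$ and large $p$, $Q$ therefore satisfies (F3) with $c_0=(1-\mu)/2$.

**Step 5: the gradient of the log-likelihood ratio.** Let subscripts $0,1$ refer to the two templates. Both $Q_0$ and $Q_1$ live on $\mathcal C$. For either template, $\nabla_Y\Psi=\sum_ia_iY(I-a_iH)^{-1}/p'$ has Frobenius norm $O(\sqrt{n/p})$. By (10),

$$\Phi_1-\Phi_0=\tfrac12\sum_j\mathrm{tr}\big(\Delta_j\,\Xi H^j(H-I)^k\Xi^\top\big).$$

We may differentiate term by term, because $\|H\|\le(1+t_0)/2<t_0$. This yields

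$$\|\nabla(\Phi_1-\Phi_0)\|_F\lesssim\Delta\Big(\|\Xi\|_F\|H-I\|^k+p^{-1/2}\|\Xi\|_F^2\|H-I\|^{k-1}\Big).$$

By (F3), (8) and Cauchy–Schwarz,

$$\mathrm{KL}(Q_1\|Q_0)\lesssim\Delta^2n(n/p)^k+n/p .$$

Pinsker's inequality and Step 2 finish the proof. ∎

### A.4 Proof of Theorem 2

Part (a) follows from Theorem 1 with $\delta/2$ in place of $\delta$. Indeed, for large $C$, the condition $C\rho(d)\le\epsilon\le1$ makes $\rho(d)$ small. Then $\hat s\ge s$ under $H_0$ and $\hat s<s$ under $H_1(\epsilon)$.

All lower bounds use $\sigma_x=\sigma_y=1$. We need a standard second-moment computation.

**Lemma 3.** Let $N$ be a standard Gaussian matrix with $a$ rows. Let $g\in\mathbb R^a$ and $v\in\mathbb R^b$ be uniform unit vectors, with $N,g,v$ independent. For a fixed matrix $S$ with $b$ rows and $\|S\|^4<ab$, the $\chi^2$ divergence of the law of $N+gv^\top S$ from that of $N$ is at most

$$\big(1-\|S\|^4/(ab)\big)^{-1/2}-1 .$$

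*Proof.* With independent copies $g',v'$, we have $1+\chi^2=\mathbb E\exp(\langle g,g'\rangle\,v^\top SS^\top v')$. The bound $\mathbb Ee^{\langle v,z\rangle}\le e^{|z|^2/(2b)}$ makes this at most $\mathbb E\exp(\langle g,g'\rangle^2\|S\|^4/(2b))$. Linearize the square with a standard normal variable and apply the same bound to $g$. ∎

Consider one spike $\lambda gg^\top$ observed through $b$ samples. Its score vector $z\sim\mathcal N(0,I_b)$ has uniform direction. Conditioning on $|z|$ and taking $S=\sqrt\lambda|z|I_b$ shows that the samples are arbitrarily close to pure noise in total variation once $b/a$ is small enough.

**Part (c).** Fix $s-1$ shared directions, $d_x-s$ foreground directions and $d_y-s$ background directions, all orthogonal and of strength $\lambda$. Their orthogonal complement has dimension at least $p/2$. Give each group one more spike of strength $\lambda$ in this complement.

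Under the null, both groups use the same uniform direction. Under the alternative, they use independent uniform directions in two orthogonal halves of the complement, so $\theta_s=\pi/2$. Apply the observation above to the pooled sample under the null, and to each group under the alternative. If $m\le cp$, both mixtures are within $\delta/2$ of the law with no extra spikes.

**Part (b), first term.** Fix $B=\lambda P_U$. Choose $W\subset U$ of dimension $s$ and $W'\perp U$ of dimension $r$. Under the null, $A=\lambda(P_W+P_{W'})$. Under the alternative,

$$A=\lambda(P_W+\tau gv^\top)(P_W+\tau gv^\top)^\top+\lambda P_{W'},$$

with uniform unit vectors $v\in W$ and $g\in(U+W')^\perp$. For small $\tau$ this lies in model (1), and $\sin^2\theta_s=\tau^2/(1+\tau^2)$.

Reveal the $s\times n$ standard Gaussian matrix $S_0$ of factor scores along $W$. With probability at least $1-\delta/2$, $\|S_0\|^2\lesssim n+s$. Given $S_0$, the hypotheses differ only in the coordinates $(U+W')^\perp$. There Lemma 3 applies with $S=\sqrt\lambda\,\tau S_0$, $a\ge p/2$ and $b=s$. The divergence is small if $\tau^4(n+s)^2\le c\,sp$. This holds for $\tau^2=c'\min(1,\sqrt{sp}/n)$.

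**Part (b), second term.** We may assume $r\ge1$ and $n\le cp$. Otherwise the second term of $\rho(s)$ is at most a constant times the first.

Work in $\mathbb R^{r+2}$ with basis $e_0,\dots,e_{r+1}$, taking $e_0$ as the first block. On $e_0,\dots,e_r$, let $A_0$ be tridiagonal, with diagonal entries $(\lambda+\Lambda)/2$ and off-diagonal entries $(\Lambda-\lambda)/8$. Let $A_0e_{r+1}=0$. The nonzero eigenvalues of $A_0$ lie strictly inside $(\lambda,\Lambda)$, and $e_0$ lies in its range.

Let $f\in\mathrm{span}(e_0,\dots,e_r)$ solve $A_0f=e_r$. By Cramer's rule, $f_0\ne0$. Put

$$A_\tau=(I+\tau e_{r+1}f^\top)A_0(I+\tau fe_{r+1}^\top)=A_0+\tau(e_re_{r+1}^\top+e_{r+1}e_r^\top)+\tau^2f_r\,e_{r+1}e_{r+1}^\top .$$

For small $\tau$, this matrix has three properties.

1. It has rank $r+1$, and its kernel is spanned by $e_{r+1}-\tau f$. The squared distance from $e_0$ to its range is $\tau^2f_0^2/(1+\tau^2|f|^2)$.
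2. It is tridiagonal, and a closed walk from $0$ that reaches $r+1$ has length at least $2r+2$. So $e_0^\top A_\tau^je_0=e_0^\top A_0^je_0$ for $j\le2r+1$.
3. Changing the sign of $e_{r+1}$ turns $A_\tau$ into $A_{-\tau}$. So $\mathsf F_{A_\tau}$ is a smooth even function of $\tau$, and $\Delta\lesssim\tau^2$.

Fix $B=\lambda P_U$ and a unit vector $u\in U$. Give $A$ strength $\lambda$ on $s-1$ orthonormal directions of $U\ominus u$. On $\mathbb Ru\oplus U^\perp$, which has dimension at least $3p/4$, let $A$ be an $\eta$-copy of $A_0$ or of $A_\tau$, with $u$ in the role of $e_0$.

For a small fixed $\eta$ and all small $\tau$, these models lie in (1) and have $\dim V=s+r$. Copies of $A_0$ satisfy $H_0$ exactly. Copies of $A_\tau$ have $\sin^2\theta_s\ge c\tau^2$, because $\Gamma$ changes squared distances by a factor in $[1-\eta,1+\eta]$.

Proposition 1 with $k=2r+1$ bounds the total variation distance by

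$$C\big(\tau^2n^{r+1}/p^{r+1/2}+\sqrt{n/p}\big).$$

This is at most $\delta$ for $\tau^2=c'\min\{1,p^{r+1/2}/n^{r+1}\}$. Together, the two constructions prove (b). ∎

### A.5 Proof of Theorem 3

**Part (a).** For $j=0$, take $\underline d=0$. For $j\ge1$, compute $Z_0$ and $\hat\sigma_y^2$ as in Algorithm 2 with $d=d_y$, and set $\hat\sigma_x^2=0$. Let $\hat G=\mathrm{Gram}(Z_0,j)$ and $\omega=p^{j-1/2}/n^j$, which tends to zero. Define

$$\underline d=\#\{\text{eigenvalues of }\hat G\text{ above }\omega^{1/4}\}-d_y .$$

Put $\Sigma_x=A_x+\sigma_x^2I$, $F_0=A_yZ_0$ and $J=[F_0,\Sigma_xF_0,\dots,\Sigma_x^jF_0]$. Lemma 2 and Step 1 of Section A.2 give $\|\hat G-J^\top J\|=O_P(\sqrt\omega)$, uniformly. The columns of $J$ lie in $V_x+V_y$, which has dimension $d_y+d_{xy}$. So $\underline d$ is valid.

By (F1), with probability tending to one, $F_0$ spans $V_y$ and has smallest singular value at least $\lambda/2$. Let $F$ be an orthonormal basis of $V_y$. Then $J$ equals $[F,A_xF,\dots,A_x^jF]$ times a square matrix with bounded inverse. For small $\eta$, its $(d_y+\kappa_j)$th singular value is therefore bounded below on $\mathcal N_\eta$. This proves (a).

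**Part (b).** Let $P$ project onto $\mathcal K_j$, and put $A_0=PA_*P$. For $u\in\mathbb R^{d_y}$ and $i\le j$, we have $A_0^iu=A_*^iu\in\mathcal K_j$. Hence $[A_0^i]_{11}=[A_*^i]_{11}$ for $i\le2j+1$. This is the classical moment-matching property of Krylov compression (Golub and Meurant, 2010).

Apply Proposition 1 with $k=2j+1$, keeping the background law fixed with $V_y=\mathbb R^{d_y}$. The total variation distance tends to zero, because $n^{2j+2}=o(p^{2j+1})$.

If the copy parameter is small enough, all copies have norm at most $\Lambda$, and those of $A_*$ lie in $\mathcal N_\eta$. Copies of $A_0$ have $V_x\subset\Gamma\mathcal K_j$, and so $d_{xy}\le\kappa_j$. Validity forces $P(\underline d>\kappa_j)\to0$ under their mixture. The same then holds under the mixture of copies of $A_*$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** We use polynomial approximation, following Kong and Valiant (2018). Put

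$$\pi(t)=\frac{\epsilon_k}{2}\Big(1+\mathrm{Ch}_k\Big(\frac{\Lambda+\lambda-2t}{\Lambda-\lambda}\Big)\Big)=\sum_{j=0}^k\pi_jt^j .$$

Then $\pi(0)=1$, and $0\le\pi\le\epsilon_k$ on $[\lambda,\Lambda]$. Let $F$ be an orthonormal basis of $V_x$. The $s$th smallest eigenvalue of $F^\top\pi(A_y)F$ is at most $\epsilon_k$ under $H_0$, and at least $\sin^2\theta_s\ge\epsilon$ under $H_1(\epsilon)$.

Compute $Z_0$ and $\hat\sigma_x^2$ as in Algorithm 2 with $d=d_x$. On a pilot fold of the background, take $\hat\sigma_y^2=\mathrm{tr}\,\hat\Sigma/p$. This is consistent because $\bar d=o(p)$. Let $\hat G=\mathrm{Gram}(Z_0,k)$. The bound in (4) tends to zero, since $p^{k-1}=o(n^k)$. So the symmetric part of

$$\hat G_{00}^{-1/2}\Big(\sum_j\pi_j\hat G_{0j}\Big)\hat G_{00}^{-1/2}$$

estimates $F^\top\pi(A_y)F$ uniformly consistently, where $F$ is the polar factor of $A_xZ_0$. Reject when its $s$th smallest eigenvalue exceeds $(\epsilon+\epsilon_k)/2$.

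**Lower bound.** Choose $[\lambda',\Lambda']\subset(\lambda,\Lambda)$ so that the corresponding threshold $\epsilon_k'$ still exceeds $\epsilon$. Let $\xi_0,\dots,\xi_k$ be the Chebyshev extremal points of this interval. Let $\ell_i$ be the value at $0$ of the $i$th Lagrange basis polynomial.

The numbers $\ell_i$ alternate in sign. Interpolating the constant polynomial and the Chebyshev polynomial gives $\sum\ell_i=1$ and $\sum|\ell_i|=2/\epsilon_k'-1$. Hence

$$\nu_0=\epsilon_k'\sum_{\ell_i>0}\ell_i\delta_{\xi_i},\qquad \nu_1=\epsilon_k'\Big(\delta_0+\sum_{\ell_i<0}|\ell_i|\delta_{\xi_i}\Big)$$

are probability measures with the same first $k$ moments.

Realize them as the spectral measures at $e_0$ of two templates $A_0,A_1$, padded with zeros to a common size. Each has rank between $1$ and $k+1$. The vector $e_0$ lies in the range of $A_0$, and has squared distance $\epsilon_k'$ from the range of $A_1$.

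Embed their copies as in the last construction of Section A.4. For small $\eta$, the resulting models lie in (1), have $s\le d_y\le s+k$, and satisfy $H_0$ and $H_1(\epsilon)$ respectively. By Proposition 1, the total variation distance between the two mixtures tends to zero, since $n^{k+1}=o(p^k)$. ∎
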